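# DECENTRALIZED NONCONVEX MINIMAX OPTIMIZATION AT THE STATISTICAL RATE VIA ANCHORED EXACT DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Variance-reduced methods find an ε-stationary point of a nonconvex-PL minimax problem over $K$ agents with $\mathcal O(\varepsilon^{-3}/K)$ samples per agent. This exponent is optimal in the worst case. We show that it can be beaten on every fixed problem that is regular enough. Our algorithm adds an anchor that moves at a prescribed speed to Exact Diffusion with STORM momentum. Under the standard assumptions, the leading part of its per-agent sample complexity is
$$\mathcal O\Big(\frac{\kappa^{3/2}L\sigma\Lambda(\varepsilon)+\kappa\sigma^2}{K\varepsilon^2}\Big),$$
where $\kappa$ is the condition number, $L$ is the smoothness constant, $\sigma^2$ is the noise variance, and $\Lambda(\varepsilon)$ is a length determined by the level sets of the problem. Since $\Lambda(\varepsilon)=\mathcal O(1/\varepsilon)$ always holds, the bound never exceeds $\mathcal O(\kappa^{3/2}\varepsilon^{-3}/K)$. When the primal sublevel set is bounded, it becomes $\varepsilon^{-2-o(1)}/K$ for every $C^\infty$ risk and $\mathcal O(\varepsilon^{-2}/K)$ for every analytic or semialgebraic risk. The latter is the cost of estimating a mean.

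***Index Terms*—** Decentralized minimax optimization, exact diffusion, STORM momentum, instance-dependent complexity, Sard's theorem

## 1. INTRODUCTION

We study the problem
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}J(x,y)=\frac1K\sum_{k=1}^KJ_k(x,y),\qquad J_k(x,y)=\mathbb E\,Q_k(x,y;\xi_k).\tag{1}$$
Agent $k$ observes a stream of samples $\xi_k$ and communicates only with its neighbors. The risk $J$ may be nonconvex in $x$, and it satisfies a Polyak-Łojasiewicz (PL) condition in $y$.

Cai, Alghunaim, and Sayed [1, 2] combined Exact Diffusion (ED) with STORM momentum. They proved the per-agent sample complexity
$$\mathcal O\Big(\frac{\kappa^3}{K\varepsilon^3}+\frac{\kappa^2}{(1-\lambda)^2\varepsilon^2}+\frac{\kappa^{3/2}K^{1/2}}{(1-\lambda)^{9/4}\varepsilon^{3/2}}\Big),\tag{2}$$
where $\lambda$ is the mixing rate of the network. For strongly concave problems, [3] obtains the same leading term with several gossip steps per iteration. For a single agent, the order $\varepsilon^{-3}$ is known under a constrained PL condition [4], and $\kappa^{3/2}\varepsilon^{-3}$ is known under strong concavity [5]. Lower bounds show that $\varepsilon^{-3}$ [6] and $\kappa^{3/2}\varepsilon^{-3}$ [7, 8] cannot be improved uniformly over all problems. Complexities near $\varepsilon^{-2}$ have been obtained under global structure, such as strong convexity [9], global gradient domination [10], or convexity-concavity and related conditions [11].

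These lower bounds build a new problem for each $\varepsilon$. A network that learns from streaming data faces one fixed risk, which may have many saddle points and spurious local minima. We therefore ask:

**Q:** *On a fixed nonconvex-PL problem, can a decentralized method converge faster than the worst-case rate $(KT)^{-2/3}$?*

We show that it can, under mild regularity and with no global condition on the landscape in $x$. The idea is that a recursive gradient estimator needs new samples in proportion to the distance traveled. Worst-case analyses allow a distance of order $1/\varepsilon$. However, descent curves in a bounded region have bounded length when the function is *tame*, meaning real analytic or definable in an o-minimal structure [12, 13]. Tame functions include all semialgebraic functions and all finite averages of losses built from polynomials, exponentials, and logarithms. The level-set integral that we use to measure length comes from [13, 14], and [15] used bounded length to sharpen the rate of deterministic gradient descent.

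Our contributions are as follows. 1) We prove an instance-dependent bound under the assumptions of [1], with one sample and one exchange per iteration. Even in the worst case, it reduces $\kappa^3$ to $\kappa^{3/2}$ and the transient time from $K^2/(1-\lambda)^6$ to $K^2/(1-\lambda)^3$. 2) For tame risks with a bounded primal sublevel set, we obtain the optimal rate $1/(KT)$, and we give intermediate rates for finitely differentiable risks. 3) We give a schedule that needs no horizon and whose asymptotic error on coercive tame problems is of order $\kappa\sigma^2/(KT)$ in probability, with a universal constant.

**Notation.** We write $w=\mathrm{col}\{x,y\}$, and $\|\cdot\|$ is the Euclidean norm. The neighbors of agent $k$ form the set $\mathcal N_k$. We let $\mathrm{sgn}(v)=v/\|v\|$, with $\mathrm{sgn}(0)=0$. The letter $C$ denotes a universal constant that may change from line to line.

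## 2. ALGORITHM DEVELOPMENT

### 2.1. Revisiting core techniques

We use three known tools. STORM [16] updates a gradient estimate by evaluating each new sample at two consecutive iterates. ED [17] removes the bias caused by heterogeneous data with one gossip step per iteration. Smoothing [18, 19] replaces $J$ by $J(x,y)+L\|x-z\|^2$, where the anchor $z$ follows $x$ slowly.

In [18, 19] the anchor moves by a fixed fraction of $x-z$. Ours moves by a prescribed *distance* toward $x$, in the manner of the normalized steps of [20]. The estimation error is then small however steep the landscape is, and the number of iterations is proportional to the length of the anchor's path.

### 2.2. Algorithm description

Each agent draws $b$ samples per iteration, and $b=1$ is the setting of [1]. We write $\nabla Q_{k,i}(w)$ for the average gradient over the batch that agent $k$ draws at time $i$.

---
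**Algorithm 1** Anchored Exact Diffusion

**Initialize:** $w_{k,0}=w_0$, $z_{k,0}=x_0$, and $d_{k,0}=0$. Let $m_{k,0}=\mathrm{col}\{m^x_{k,0},m^y_{k,0}\}$ be the average of $\lceil b/\beta_0\rceil$ stochastic gradients at $w_0$.

**For** $i=0,1,\dots$, each agent $k$ computes
$$\begin{aligned}
f_{k,i}&=\mathrm{col}\{2m^x_{k,i}+4L(x_{k,i}-z_{k,i}),\ -m^y_{k,i}\},\\
\psi_{k,i}&=w_{k,i}-\mu_i(f_{k,i}+d_{k,i}),\\
w_{k,i+1}&=\textstyle\sum_{\ell\in\mathcal N_k}a_{k\ell}\psi_{\ell,i},\\
d_{k,i+1}&=d_{k,i}+(\psi_{k,i}-w_{k,i+1})/\mu_i,\\
z_{k,i+1}&=\textstyle\sum_{\ell\in\mathcal N_k}a_{k\ell}z_{\ell,i}+u_i\,\mathrm{sgn}(x_{k,i}-z_{k,i}),\\
m_{k,i+1}&=(1-\beta_i)[m_{k,i}-\nabla Q_{k,i+1}(w_{k,i})]+\nabla Q_{k,i+1}(w_{k,i+1}).
\end{aligned}$$

---

The vectors $\psi_{k,i}$ and $z_{k,i}$ are sent in the same exchange. For constant $\mu_i$, eliminating $d_{k,i}$ gives the usual two-step ED recursion.

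The problem constants $L,\sigma,\kappa,\lambda$ are defined in Section 3.1. Set
$$N=Kb,\quad \gamma=1-\lambda,\quad c=\frac1{300},\quad \beta_0=\min\Big\{\frac{\gamma^2}N,\frac{c^2N}{\kappa^2}\Big\}.$$
All our schedules are deterministic and satisfy
$$\mu_i=\frac{c\sqrt{N\beta_i}}L,\qquad 0\le\frac1{\beta_{i+1}}-\frac1{\beta_i}\le\frac18,\qquad 0\le u_i\le\frac{\beta_i\sigma}{L\sqrt\kappa}.\tag{3}$$

### 2.3. Network representation

The vectors $\mathcal W_i,\mathcal Z_i,\mathcal F_i,\mathcal D_i,\mathcal M_i$ stack $w_{k,i},z_{k,i},f_{k,i},d_{k,i},m_{k,i}$ over the agents. For stacked vectors, inner products and squared norms are divided by $K$. A subscript $c$ denotes the centroid, as in $w_{c,i}=\frac1K\sum_kw_{k,i}$, and a tilde denotes the deviation from the centroid. We write $\mathcal A=W\otimes I$, where $W=[a_{k\ell}]$. Since $d_{c,i}=0$ for all $i$,
$$w_{c,i+1}=w_{c,i}-\mu_if_{c,i},\qquad z_{c,i+1}=z_{c,i}+\frac{u_i}K\sum_k\mathrm{sgn}(x_{k,i}-z_{k,i}).\tag{4}$$

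## 3. THEORETICAL RESULTS

### 3.1. Assumptions

These are the assumptions of [1]. We state them for the joint gradient, which changes $L$ and $\sigma$ by a factor of at most $\sqrt2$.

**Assumption 1 (Cost function).** The maximum $P(x)=\max_yJ(x,y)$ exists, $\Delta=P(x_0)-\inf P$ is finite, and for some $\nu>0$ we have $\|\nabla_yJ(x,y)\|^2\ge2\nu(P(x)-J(x,y))$ everywhere.

**Assumption 2 (Expected smoothness).** For all $k,w,w'$, we have $\mathbb E\|\nabla Q_k(w;\xi_k)-\nabla Q_k(w';\xi_k)\|^2\le L^2\|w-w'\|^2$. We take $L\ge\nu$ and set $\kappa=L/\nu$.

**Assumption 3 (Gradient noise).** Samples are independent across agents and draws. The gradient $\nabla Q_k(w;\xi_k)$ has mean $\nabla J_k(w)$ and variance at most $\sigma^2$, where $\sigma>0$.

**Assumption 4.** The matrix $W$ is symmetric, doubly stochastic, primitive, and positive semidefinite. Its second largest eigenvalue is $\lambda<1$, with $\lambda=0$ if $K=1$.

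Let $M(z)=\min_x\{P(x)+L\|x-z\|^2\}$ be the Moreau envelope of $P$. We measure stationarity by
$$G(w)^2=\|\nabla_xJ(w)\|^2+\|\nabla_yJ(w)\|^2+\|\nabla M(x)\|^2.$$
The first two terms form the criterion of [1]. The third is the envelope criterion used in [5, 7, 8].

Define the smallest slope at level $v$, and the associated length, by
$$s(v)=\inf\{\|\nabla M(z)\|:M(z)=v\},\qquad \Lambda(\varepsilon)=\int_{\inf M}^{M(x_0)}\frac{dv}{\max\{\varepsilon,s(v)\}}.\tag{5}$$
The function $s$ is Borel, because $\{s<t\}$ is the image under $M$ of an open set and is therefore σ-compact. Since $\inf M=\inf P$ and $M\le P$, **every problem satisfies** $\Lambda(\varepsilon)\le\Delta/\varepsilon$.

### 3.2. Main results

The initialization enters through
$$R=\frac N{\sigma^2}\Big(\frac{\Delta_0}{\mu_0}+\frac{\mathbb E\|\widetilde{\mathcal M}_0\|^2}\gamma\Big),\qquad \Delta_0=P(x_0)-J(w_0)+\frac{\|\nabla_xJ(w_0)\|^2}L.$$

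**Theorem 1.** *Let Assumptions 1–4 hold. Choose $\varepsilon>0$ such that $\beta:=N\varepsilon^2/(\kappa\sigma^2)\le\beta_0$, and any integer*
$$T\ge\frac{24\kappa^{3/2}L\sigma\Lambda(\varepsilon)}{N\varepsilon^2}+\frac{8\kappa\sigma^2}{N\varepsilon^2}+8\min\Big\{\frac R{\beta_0},\frac{\ln(1+R)}\beta\Big\}.\tag{6}$$
*Run Algorithm 1 for $2T$ iterations with $1/\beta_i=\min\{1/\beta_0+i/8,\,1/\beta\}$. Set $u_i=0$ for $i<T$ and $u_i=\beta\sigma/(L\sqrt\kappa)$ afterwards. Draw $\hat\imath$ uniformly from the $\lceil T/2\rceil$ indices in $[T,2T)$ with the smallest values of $q_i=\frac1K\sum_k\|x_{k,i}-z_{k,i}\|$. Then*
$$\mathbb E\,G(w_{c,\hat\imath})^2\le C\varepsilon^2.\tag{7}$$
*If $\hat\imath$ is instead uniform on $[T,2T)$, then $G(w_{c,\hat\imath})\le C\varepsilon$ with probability at least $3/4$.*

*Proof.* See Appendices A–C. □

As in [1], the guarantee concerns the centroid at a random time. Unlike [1], the bound (7) uses the scalars $q_i$ to discard iterations in which the anchor is still descending. The constant in (7) can be absorbed by rescaling $\varepsilon$, since $\Lambda(\varepsilon/a)\le a\Lambda(\varepsilon)$ for $a\ge1$.

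**Corollary 1.** *Let $b=1$. For every $\varepsilon>0$, the guarantee (7) is attained with per-agent sample complexity*
$$\mathcal O\Big(\frac{\kappa^{3/2}L\sigma\Lambda(\varepsilon)+\kappa\sigma^2}{K\varepsilon^2}+\Big(\frac1{1-\lambda}+\frac\kappa K\Big)\frac{\kappa L\Lambda(\varepsilon)}\varepsilon+\frac{1+R}{\beta_0}\Big).\tag{8}$$

*Proof.* Apply Theorem 1 with $\sigma$ replaced by $\max\{\sigma,\varepsilon\sqrt{K/(\kappa\beta_0)}\}$. This is a valid noise bound, it ensures $\beta\le\beta_0$, and it does not increase $R$. Then use $(K\beta_0)^{-1/2}=\max\{1/\gamma,\kappa/(cK)\}$. □

The last term of (8) does not depend on $\varepsilon$. With only $\Lambda(\varepsilon)\le\Delta/\varepsilon$, the other terms are
$$\mathcal O\Big(\frac{\kappa^{3/2}}{K\varepsilon^3}+\frac\kappa{(1-\lambda)\varepsilon^2}+\frac{\kappa^2}{K\varepsilon^2}\Big),$$
which improves (2) in both $\kappa$ and $1-\lambda$. To compare transient times, treat all parameters except $K$ and $\gamma$ as constants, as [1] does. The first term dominates once $\varepsilon\lesssim\gamma/K$, and $(1+R)/\beta_0=\mathcal O(K^2/\gamma^3)$. The transient time is therefore $\mathcal O(K^2/(1-\lambda)^3)$.

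The main gain comes from the fact that $\Lambda(\varepsilon)$ grows much more slowly than $1/\varepsilon$ on regular problems.

**Corollary 2.** *Let Assumptions 1–4 hold, and suppose that $\{x:P(x)\le P(x_0)\}$ is bounded. As $\varepsilon\to0$, the following bounds hold with $b=1$ and with constants that depend on the problem.*

| Risk $J$ | $\Lambda(\varepsilon)$ | Samples per agent |
|---|---|---|
| $C^p$, with $p>d_1\ge2$ | $\mathcal O(\varepsilon^{-(d_1-1)/(p-1)})$ | $\mathcal O(\varepsilon^{-2-(d_1-1)/(p-1)}/K)$ |
| $C^\infty$ | $\mathcal O(\varepsilon^{-\alpha})$ for every $\alpha>0$ | $\mathcal O(\varepsilon^{-2-\alpha}/K)$ |
| tame | at most $\Lambda(0)<\infty$ | $\mathcal O(\varepsilon^{-2}/K)$ |

*In the tame case, for all sufficiently large $T$, a suitable choice of $\beta$ gives*
$$\mathbb E\,G(w_{c,\hat\imath})^2\le C\,\frac{\kappa\sigma^2+\kappa^{3/2}L\sigma\Lambda(0)}{KT}.\tag{9}$$

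*Proof.* Appendix D proves the bounds on $\Lambda$. Substitute them into (6). □

The extra regularity is required only of the global risk, and the algorithm uses no higher derivatives. The exponents do not involve $d_2$, and the set of maximizers may be unbounded. The constant $\Lambda(0)$ can be large in high dimension, in which case $\Lambda(\varepsilon)\le\Delta/\varepsilon$ still applies.

Minibatches also reduce communication. For a fixed problem and small $\varepsilon$, the choice $b=\lfloor\gamma\sqrt\kappa\sigma/(K\varepsilon)\rfloor$ gives $\beta\le\beta_0$ and $R=\mathcal O(1/\varepsilon)$. By (6), the number of rounds is then
$$\mathcal O\Big(\frac{\kappa L\Lambda(\varepsilon)+\sqrt\kappa\,\sigma\ln(1/\varepsilon)}{(1-\lambda)\varepsilon}\Big),$$
and the sample complexity gains only a factor $\ln(1/\varepsilon)$ on its $\kappa\sigma^2$ term. On tame problems this is $\mathcal O(\varepsilon^{-1}\ln(1/\varepsilon))$ rounds. The bound of [3] is of order $\varepsilon^{-2}$, although it depends more mildly on $1-\lambda$.

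Choosing $T$ in Theorem 1 requires an upper bound on $\Lambda$. The next schedule requires neither this bound nor a target accuracy.

**Theorem 2.** *Let Assumptions 1–4 hold, let $J$ be tame, and let $P$ be coercive. Run Algorithm 1 with $b=1$, $1/\beta_i=1/\beta_0+i/8$, and $u_i=\beta_i\sigma/(L\sqrt\kappa)$. If $\hat\imath$ is uniform on $[T,2T)$, then for every $\tau>0$,*
$$\limsup_{T\to\infty}\ \Pr\Big(G(w_{c,\hat\imath})^2>\tau^2\,\frac{\kappa\sigma^2}{KT}\Big)\le\frac C\tau.\tag{10}$$

*Proof.* See Appendix C. □

The bound (10) does not depend on the landscape, the dimensions, the initialization, or the network. It is purely asymptotic, since the anchor covers a distance of only $\mathcal O(\ln T)$ under this schedule.

## 4. OPTIMALITY OF THE RATES

A scalar example shows that the order $1/(KT)$ cannot be improved. Let $\nu\le L/2$ and $a=\sqrt{\nu L}/2$, and take
$$Q_k(x,y;\xi)=axy-\frac\nu2y^2+\xi y,\qquad \xi\sim\mathcal N(\theta,\sigma^2).$$
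Assumptions 1–3 hold, $J$ is a polynomial, and $P(x)=(ax+\theta)^2/(2\nu)$ is coercive. Moreover,
$$\nabla_yJ=ax-\nu y+\theta,\qquad \nabla M(x)=\tfrac49\sqrt\kappa\,(ax+\theta).$$
Making either quantity small therefore amounts to estimating $\theta$.

Suppose the network draws $n$ samples in total, and let $\theta=\pm\sigma/(2\sqrt n)$. The two sample distributions have Kullback-Leibler divergence $1/2$, so their total variation distance is at most $1/2$. Since $(\hat\theta-\theta)^2+(\hat\theta+\theta)^2\ge2\theta^2$, every estimator has mean squared error at least $\sigma^2/(8n)$ for one of the two signs. Hence the output of every algorithm satisfies
$$\max_\pm\mathbb E\|\nabla_yJ\|^2\ge\frac{\sigma^2}{8n},\qquad \max_\pm\mathbb E\|\nabla M\|^2\ge\frac{2\kappa\sigma^2}{81n}.$$
The scale $\kappa\sigma^2/(KT)$ is thus optimal for $G$. For the weaker criterion of [1], it is optimal in $\sigma$, $K$, and $T$. We do not know whether the factor $\kappa$ is needed for that criterion.

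The term involving $\Lambda$ is also necessary. Suppose that $\kappa\ge8$, $\sigma\ge\sqrt\kappa\,\varepsilon$, and $L\Delta\ge C\varepsilon\sigma/\sqrt\kappa$. By [7, Theorem 5.1 and Corollary 5.2], every zero-respecting method needs $\Omega(\kappa^{3/2}L\sigma\Delta\varepsilon^{-3})$ oracle calls to reach $\mathbb E\|\nabla M\|^2\le\varepsilon^2$ on some strongly concave problem with initial gap at most $\Delta$. That result allows any stochastic vector field with the moment bounds of Assumptions 2–3, and so do our proofs. Taking $\Delta=\varepsilon\Lambda_*$ gives a problem with $\Lambda(\varepsilon)\le\Lambda_*$ that requires $\Omega(\kappa^{3/2}L\sigma\Lambda_*\varepsilon^{-2})$ calls in total. This matches the first term of (6).

## 5. CONCLUSIONS

Moving the anchor at a prescribed speed lets Exact Diffusion replace the worst-case distance $\Delta/\varepsilon$ by the length $\Lambda(\varepsilon)$ of the problem at hand. On tame problems with a bounded primal sublevel set, the rate improves from $(KT)^{-2/3}$ to the optimal $(KT)^{-1}$. We have not tuned the numerical constants or tested the method experimentally, and we do not claim that the dependence on $1-\lambda$ is optimal.

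## APPENDIX A. THE SMOOTHED PROBLEM

By Assumptions 2–3, the gradients of $J_k$ and $J$ are $L$-Lipschitz. Define
$$F(w;z)=J(w)+L\|x-z\|^2,\qquad \Psi(y;z)=\min_xF(x,y;z).$$
The function $F$ is $3L$-smooth in $w$ and $L$-strongly convex in $x$. Its minimizer $x'=x'(y;z)$ is $1$-Lipschitz in $y$. Hence $\nabla_y\Psi=\nabla_yJ(x',y)$ is $2L$-Lipschitz in $y$.

Both $J(\cdot,y)$ and $P$ become convex after adding $\frac L2\|x\|^2$. By the standard properties of Moreau envelopes, $\Psi$ and $M$ are therefore $2L$-smooth in $z$. Also $\nabla M(z)=2L(z-x^\star(z))$, where $x^\star(z)$ is the minimizer that defines $M(z)$.

Adapting the potential of [18, 19], let
$$V=(M-\Psi)+(F-\Psi),\qquad U=\|\nabla_xF\|^2+\|\nabla_y\Psi\|^2.$$

**Lemma 1.** *For all $w,z,h$:*

*(a) $\frac L4\|x-x^\star(z)\|^2\le V\le U/(2\nu)$.*

*(b) $\sqrt{V(w;z+h)}\le\sqrt{V(w;z)}+2\sqrt L\|h\|$.*

*(c) If $w^+=w-\mu\,\mathrm{col}\{2(\nabla_xF+e^x),-(\nabla_yJ+e^y)\}$ and $\mu L\le1/168$, then*
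$$\|w^+-w\|^2\le\mu^2(12U+8\|e\|^2),\qquad V(w^+;z)\le V(w;z)-\tfrac\mu2U+7\mu\|e\|^2.$$

*Proof.* Write $A=\nabla_xF$ and $B=\nabla_y\Psi$.

(a) Strong convexity gives $\frac L2\|x-x'\|^2\le F-\Psi\le\|A\|^2/(2L)$. It also gives
$$M\ge F(x^\star,y;z)\ge\Psi+\tfrac L2\|x^\star-x'\|^2.$$
Using $x'$ as a candidate in the definition of $M$, and then the PL condition, gives
$$M-\Psi\le P(x')-J(x',y)\le\|B\|^2/(2\nu).$$
Adding these bounds proves both inequalities.

(b) As a function of $z$, $V$ is nonnegative and $8L$-smooth, so $\|\nabla_zV\|^2\le16LV$. Therefore $V(w;z+h)\le V+4\sqrt{LV}\|h\|+4L\|h\|^2$.

(c) Let $B'=\nabla_yJ(w)-B$. Then $\|B'\|\le L\|x-x'\|\le\|A\|$, and so $4\|A\|^2+\|B'\pm B\|^2\le6U$. This gives the bound on the step. Since $\nabla_wV=\mathrm{col}\{A,B'-B\}$,
$$\begin{aligned}\langle\nabla_wV,w^+-w\rangle&\le\mu\big(-2\|A\|^2+\|B'\|^2-\|B\|^2\big)+\mu\sqrt{6U}\|e\|\\&\le-\tfrac34\mu U+6\mu\|e\|^2.\end{aligned}$$
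Finally, $V$ is $7L$-smooth in $w$, and $\frac{7L}2\|w^+-w\|^2\le\mu(U/4+\|e\|^2)$. □

## APPENDIX B. TRACKING OVER THE NETWORK

Let $g_i=\|\nabla M(z_{c,i})\|$, and let $v_i^\star=x^\star(z_{c,i})-z_{c,i}=-\nabla M(z_{c,i})/(2L)$. Define the tracking residual
$$r_i=\frac{4L}K\sum_k\|x_{k,i}-z_{k,i}-v_i^\star\|+2Lu_i+\sqrt{U(w_{c,i};z_{c,i})}.\tag{11}$$

**Lemma 2.** *Under (3), every $r_i$ has a finite second moment. If $T\ge1/\beta_0$ and $R\prod_{i<T}(1-\beta_i/8)\le1$, then*
$$\frac1T\sum_{i=T}^{2T-1}\mathbb E\,r_i^2\le\frac{C\kappa\beta_T\sigma^2}N.$$

*Proof.* Let $e_{k,i}=m_{k,i}-\nabla J_k(w_{k,i})$ and $\mathcal P_i=\mu_i(\widetilde{\mathcal F}_i+\mathcal D_i)$. Let $V_i$ and $U_i$ be the expectations of $V$ and $U$ at $(w_{c,i};z_{c,i})$. Define
$$\begin{aligned}
S_i&=\mathbb E\|e_{c,i}\|^2,& E_i&=\mathbb E\|m_{c,i}-\nabla J(w_{c,i})\|^2,\\
D_i&=\mu_i^{-2}\,\mathbb E\|\mathcal W_{i+1}-\mathcal W_i\|^2,& D_i'&=\mu_i^{-2}\,\mathbb E\|\mathcal Z_{i+1}-\mathcal Z_i\|^2,
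\end{aligned}$$
and the two energies
$$\begin{aligned}H_i&=\mu_i^{-2}\,\mathbb E\big[\langle\widetilde{\mathcal W}_i,(I-\mathcal A)\widetilde{\mathcal W}_i\rangle+\langle\mathcal P_i,\mathcal A\mathcal P_i\rangle\big],\\ \Omega_i&=\mu_i^{-2}\,\mathbb E\langle\mathcal Z_i,(I-\mathcal A)\mathcal Z_i\rangle.\end{aligned}$$
All iterates have finite second moments, by induction on $i$.

For the rest of the proof we omit the index $i$. Put $\delta^2=\beta\sigma^2/N$ and $\rho=\beta_{i+1}/\beta=\mu_{i+1}^2/\mu^2\le1$. The parameter choices imply
$$L\mu\le c\gamma,\qquad N\beta\le\gamma^2,\qquad \beta\le\mu\nu,\qquad \kappa u^2/\mu^2\le\delta^2/c^2.\tag{12}$$
On vectors with zero centroid we have $I-\mathcal A\succeq\gamma I$. Consequently,
$$L^2\mathbb E\|\widetilde{\mathcal W}\|^2\le c^2H,\qquad L^2\mathbb E\|\widetilde{\mathcal Z}\|^2\le c^2\gamma\Omega,\qquad E\le2S+2c^2H.\tag{13}$$

*Step 1: the centroid.* By (4), Lemma 1(c) applies with $e=m_c-\nabla J(w_c)$, and the anchor centroid moves by at most $u$. By Lemma 1(b) and Young's inequality, this move multiplies $V$ by at most $1+\mu\nu/4$ and adds at most $20\kappa u^2/\mu$. Using $U\ge2\nu V$ and (12), we get
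$$\rho\frac{V_{i+1}}{\mu_{i+1}}\le\frac{V_{i+1}}\mu\le\Big(1-\frac\beta4\Big)\frac V\mu-\frac U4+8E+\frac{20\delta^2}{c^2}.\tag{14}$$

*Step 2: the estimator.* We have $e_{k,i+1}=(1-\beta)e_{k,i}+\eta_{k,i+1}$. Given the past, the innovations $\eta_{k,i+1}$ are centered and independent across agents, with second moments at most
$$\big(2\beta^2\sigma^2+2L^2\|w_{k,i+1}-w_{k,i}\|^2\big)/b.$$
The errors of different agents are therefore uncorrelated, so $\frac1K\sum_k\mathbb E\|e_{k,i}\|^2=KS$. Since $L^2\mu^2=c^2N\beta$, we also obtain
$$\rho\frac{S_{i+1}}{\beta_{i+1}}\le\frac S\beta-S+2\delta^2+2c^2D.\tag{15}$$

*Step 3: exact diffusion.* Put $\mathcal P^\circ=(I-\mathcal A)\widetilde{\mathcal W}+\mathcal A\mathcal P$. The algorithm gives
$$\begin{aligned}\widetilde{\mathcal W}_{i+1}&=\mathcal A(\widetilde{\mathcal W}-\mathcal P)=\widetilde{\mathcal W}-\mathcal P^\circ,\\ \mathcal P_{i+1}&=\sqrt\rho\,\big[\mathcal P^\circ+\mu(\widetilde{\mathcal F}_{i+1}-\widetilde{\mathcal F})\big].\end{aligned}$$
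Consider an eigenvector of $\mathcal A$ with eigenvalue $\alpha\in[0,\lambda]$. Let $\omega$ and $\pi$ be the coordinates of $\widetilde{\mathcal W}$ and $\mathcal P$ along it. Direct expansion gives
$$(1-\alpha)\alpha^2(\omega-\pi)^2+\alpha\big((1-\alpha)\omega+\alpha\pi\big)^2=\alpha\big[(1-\alpha)\omega^2+\alpha\pi^2\big].$$
Thus the map $(\widetilde{\mathcal W},\mathcal P)\mapsto(\widetilde{\mathcal W}_{i+1},\mathcal P^\circ)$ contracts the quadratic form in $H$ by the factor $\lambda$. Apply the triangle inequality for this form, together with $\rho\le1$ and the scalar bound $(\sqrt\lambda\,t+t')^2\le(1-\gamma/2)t^2+2t'^2/\gamma$. This yields
$$\rho H_{i+1}\le(1-\gamma/2)H+\tfrac2\gamma\,\mathbb E\|\mathcal F_{i+1}-\mathcal F\|^2.$$

To bound the last term, write
$$\begin{aligned}m_{k,i+1}-m_{k,i}={}&\nabla Q_{k,i+1}(w_{k,i+1})-\nabla Q_{k,i+1}(w_{k,i})\\&+\beta\big[\nabla Q_{k,i+1}(w_{k,i})-\nabla J_k(w_{k,i})\big]-\beta e_{k,i}.\end{aligned}$$
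Minkowski's inequality gives
$$\big(\mathbb E\|\mathcal F_{i+1}-\mathcal F\|^2\big)^{1/2}\le6L\mu\sqrt D+4L\mu\sqrt{D'}+2\beta\sigma+2\beta\sqrt{KS}.$$
By Cauchy-Schwarz and (12), the square of the right side is at most $60\gamma^2(c^2D+c^2D'+\delta^2+S)$. Hence
$$\rho\frac{H_{i+1}}\gamma\le\frac H\gamma-\frac H2+120\,(c^2D+c^2D'+\delta^2+S).\tag{16}$$
Convexity of the square in each coordinate gives $\mathbb E\|\mathcal P^\circ\|^2\le\mu^2H$. Together with Lemma 1(c), this shows that
$$D\le12U+8E+H.\tag{17}$$

*Step 4: the anchors.* Let $\mathcal Y=(I-\mathcal A)\mathcal Z$. Then $\mathcal Z_{i+1}-\mathcal Z$ equals $-\mathcal Y$ plus a vector of norm at most $u$. Since $I-\mathcal A\preceq I$, the form $\langle\mathcal Z,(I-\mathcal A)\mathcal Z\rangle$ increases by at most
$$2\langle\mathcal Y,\mathcal Z_{i+1}-\mathcal Z\rangle+\|\mathcal Z_{i+1}-\mathcal Z\|^2\le u^2-\|\mathcal Y\|^2.$$
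Moreover, $\|\mathcal Y\|^2\ge\gamma\langle\mathcal Z,(I-\mathcal A)\mathcal Z\rangle$ and $\|\mathcal Y\|^2\ge\frac12\|\mathcal Z_{i+1}-\mathcal Z\|^2-u^2$. Applying each of these bounds to half of $\|\mathcal Y\|^2$ gives
$$\rho\,\Omega_{i+1}\le(1-\gamma/2)\Omega-D'/4+2\delta^2/c^2.\tag{18}$$

*Step 5: combining the bounds.* Define
$$\mathcal L=V/\mu+200S/\beta+H/\gamma+\Omega.$$
Add (14), (16), (18), and 200 times (15). The coefficient of $D'$ is negative, and that of $D$ is $520c^2\le1/100$. Substitute (17), and then the bound on $E$ from (13). The resulting coefficients of $U$, $S$, and $H$ in $\rho\mathcal L_{i+1}-\mathcal L$ are at most $-1/8$, $-62$, and $-3/8$. Since $\beta\le\gamma$,
$$\rho\mathcal L_{i+1}\le(1-\beta/4)\mathcal L-\tfrac18(U+H+\gamma\Omega)+C\delta^2.$$
By (3) we have $1\le1/\rho\le1+\beta/8$. Therefore
$$\mathcal L_{i+1}\le(1-\beta_i/8)\mathcal L_i-\tfrac18(U_i+H_i+\gamma\Omega_i)+C\beta_i\sigma^2/N.\tag{19}$$

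At time zero, $V_0=M(x_0)-J(w_0)+2(F-\Psi)\le\Delta_0$. Also $S_0\le\beta_0\sigma^2/N$, $H_0\le4\mathbb E\|\widetilde{\mathcal M}_0\|^2$, and $\Omega_0=0$. Hence $\mathcal L_0\le(200+4R)\sigma^2/N$. Unrolling (19) and using the hypothesis on $R$ gives $\mathcal L_T\le C\sigma^2/N$.

Now sum (19) over $[T,2T)$. Because $1/\beta_T\le1/\beta_0+T/8\le2T$, we obtain
$$\frac1T\sum_{i=T}^{2T-1}(U_i+H_i+\gamma\Omega_i)\le\frac{C\beta_T\sigma^2}N.$$
Finally,
$$x_k-z_k-v^\star=(x_k-x_c)-(z_k-z_c)+(x_c-x^\star(z_c)).$$
Lemma 1(a), (13), and $L^2u^2\le\delta^2$ then give $\mathbb E\,r^2\le C(\kappa U+H+\gamma\Omega+\delta^2)$, which completes the proof. □

## APPENDIX C. PROOFS OF THEOREMS 1 AND 2

The following inequalities hold on every sample path:
$$M(z_{c,i+1})\le M(z_{c,i})-u_i(g_i-r_i),\tag{20}$$
$$|2Lq_i-g_i|\le r_i/2,\qquad G(w_{c,i})\le3g_i+3r_i.\tag{21}$$

For (20), use (4), the $2L$-smoothness of $M$, and the inequality $\langle v^\star,\mathrm{sgn}(v)\rangle\ge\|v^\star\|-2\|v-v^\star\|$. The first part of (21) is the triangle inequality. For the second part, add the three bounds
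$$\begin{aligned}\|\nabla_xJ\|&\le\|\nabla_xF\|+2Lq_i,\\ \|\nabla_yJ\|&\le\|\nabla_xF\|+\|\nabla_y\Psi\|,\\ \|\nabla M(x_{c,i})\|&\le g_i+2Lq_i,\end{aligned}$$
and use $2Lq_i\le g_i+\frac{2L}K\sum_k\|x_{k,i}-z_{k,i}-v_i^\star\|$.

The usual analysis would sum (20) directly. We first change variables so that progress is measured in length. For $t>0$, let
$$\varphi_t(v)=\int_{\inf M}^v\frac{dv'}{\max\{t,s(v')\}}.$$

**Lemma 3.** *On every sample path, and for all $t>0$ simultaneously,*
$$\sum_{i=T}^{2T-1}u_i\mathbf 1\{g_i>t\}\le3\big[\varphi_t(M(z_{c,T}))-\varphi_t(M(z_{c,2T}))\big]+\frac5t\sum_{i=T}^{2T-1}u_ir_i.$$

*Proof.* Write $\phi_i=\varphi_t(M(z_{c,i}))$. The function $\varphi_t$ is nondecreasing and $(1/t)$-Lipschitz. By (20), every step therefore satisfies $\phi_{i+1}-\phi_i\le u_ir_i/t$.

Suppose now that $g_i>t$ and $r_i\le t/2$. Then $M$ decreases by at least $u_ig_i/2$. Each level $v$ that it crosses is attained on the segment from $z_{c,i}$ to $z_{c,i+1}$. On this segment, $\|\nabla M\|\le g_i+2Lu_i\le3g_i/2$, because $2Lu_i\le r_i$. Hence $\max\{t,s(v)\}\le3g_i/2$ at all these levels, and $\phi_i-\phi_{i+1}\ge u_i/3$.

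In all cases, then,
$$u_i\mathbf 1\{g_i>t,\ r_i\le t/2\}\le3(\phi_i-\phi_{i+1})+3u_ir_i/t.$$
Add $u_i\mathbf 1\{r_i>t/2\}\le2u_ir_i/t$ and sum over $i$. □

Below, $\bar r$ denotes the average of $r_i$ over $[T,2T)$.

**Proof of Theorem 1.** We have $\beta_i/8\ge1/(8/\beta_0+i)$ and $\beta_i\ge\beta$. Hence
$$\prod_{i<T}(1-\beta_i/8)\le\min\{8/(\beta_0T),\,e^{-\beta T/8}\}.$$
By (6), the hypotheses of Lemma 2 hold. Also $T\ge8/\beta$, so $\beta_i=\beta$ for $i\ge T$. Thus
$$\mathbb E\,\bar r^2\le\frac1T\sum_{i=T}^{2T-1}\mathbb E\,r_i^2\le C\varepsilon^2.\tag{22}$$

The anchor does not move before time $T$, so $z_{c,T}=x_0$. The bracket in Lemma 3 is therefore at most $\Lambda(t)$. Condition (6) gives $Tu_T\ge24\Lambda(\varepsilon)$. Consequently, for every $t\ge\varepsilon$,
$$\frac1T\,\#\{i\in[T,2T):g_i>t\}\le\frac18+\frac{5\bar r}t.\tag{23}$$

Since (23) holds pathwise, we may take $t=\varepsilon+40\bar r$. At most a quarter of the indices then have $g_i>t$, and at most a quarter have $r_i>4\bar r$. By (21), at least $\lceil T/2\rceil$ indices satisfy $2Lq_i\le\varepsilon+42\bar r$. The selected index satisfies this bound too, so
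$$G(w_{c,\hat\imath})\le3\varepsilon+126\bar r+\tfrac92r_{\hat\imath}.$$
Given the trajectory, each index is selected with probability at most $2/T$. Squaring and applying (22) proves (7).

For a uniform index and a deterministic $t\ge\varepsilon$, (21), (23), and Markov's inequality give
$$\Pr\big(G(w_{c,\hat\imath})>6t\big)\le\tfrac18+6\,\mathbb E\bar r/t.$$
This is at most $1/4$ when $t$ is a large enough universal multiple of $\varepsilon$. □

**Proof of Theorem 2.** Put $\varepsilon_T^2=\kappa\sigma^2/(KT)$. The product in Lemma 2 is at most $8/(\beta_0T)$, and $\beta_T\le8/T$. Hence $\mathbb E\bar r\le C\varepsilon_T$ for all large $T$.

Summing over dyadic blocks shows that $\sum_iu_i\mathbb E\,r_i<\infty$. By (20), the increases of $M(z_{c,i})$ are almost surely summable. Since $M$ is bounded below, $M(z_{c,i})$ converges almost surely.

By Appendix D, $1/s$ is integrable on bounded intervals. The bracket in Lemma 3 is bounded, uniformly in $t$, by the integral of $1/s$ between $M(z_{c,T})$ and $M(z_{c,2T})$. This integral tends to zero almost surely.

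For large $T$, we have $u_T/2\le u_i\le u_T$ on $[T,2T)$ and $Tu_T\ge\sigma/(2L\sqrt\kappa)$. Lemma 3 thus bounds the fraction of indices with $g_i>t$ by $\chi_T+10\bar r/t$, where $0\le\chi_T\le1$ and $\chi_T\to0$ almost surely. Take $t=\tau\varepsilon_T/6$. Then (21) and Markov's inequality give
$$\Pr\big(G(w_{c,\hat\imath})>\tau\varepsilon_T\big)\le\mathbb E\chi_T+\frac{11\,\mathbb E\bar r}t\le\mathbb E\chi_T+\frac C\tau.$$
Bounded convergence completes the proof. □

## APPENDIX D. BOUNDS ON THE LENGTH

We first transfer regularity from $J$ to $M$. The argument is a parametric version of the link between the PL and Morse-Bott conditions studied in [21].

**Lemma 4.** *If $J$ is $C^p$ with $p\ge2$, analytic, or definable, then so are $P$ and $M$.*

*Proof.* Suprema and infima preserve definability, so consider the other two cases.

Fix $\bar x$ and a maximizer $\bar y$. Split $y=(y',y'')$ along the range and the kernel of $\nabla_{yy}^2J(\bar x,\bar y)$. By the implicit function theorem, the equation $\nabla_{y'}J=0$ has a local $C^{p-1}$ solution $y'=h(x,y'')$. Set
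$$\hat J(x,y'')=J(x,h(x,y''),y'').$$
The gradient of $\hat J$ is $(\nabla_xJ,\nabla_{y''}J)$ evaluated along $h$, so $\hat J$ is $C^p$. Its gradient and Hessian in $y''$ vanish at $(\bar x,\bar y'')$. Choose a ball around this point on which that Hessian has norm at most $\nu/2$.

For $x$ near $\bar x$, the vector $B=\nabla_{y''}\hat J(x,\bar y'')$ is small, so $(x,\bar y''+2B/\nu)$ lies in the ball. Therefore
$$P(x)\ge\hat J(x,\bar y''+2B/\nu)\ge\hat J(x,\bar y'')+\|B\|^2/\nu.$$
The PL condition gives $P(x)-\hat J(x,\bar y'')\le\|B\|^2/(2\nu)$. Together these force $B=0$ and $P(x)=\hat J(x,\bar y'')$. Thus $P$ is $C^p$.

The map $x^\star$ is the inverse of $x\mapsto x+\nabla P(x)/(2L)$, whose Jacobian is at least $I/2$. Hence $x^\star$ and $\nabla M$ are $C^{p-1}$. The analytic implicit function theorem gives the analytic case in the same way. □

If $M(z)\le v$, then $P(x^\star(z))\le v$ and $L\|z-x^\star(z)\|^2\le v-\inf P$. A sublevel set of $M$ is therefore bounded whenever the corresponding sublevel set of $P$ is bounded. Fix an open ball that contains the sublevel set under consideration.

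**Tame risks.** We use the Kurdyka-Łojasiewicz inequality [12, 13] in the following form. Let $M$ be analytic, or $C^1$ and definable, on $\mathbb R^{d_1}$. For each ball and each value $v_0$, there exist $\eta>0$ and a bounded increasing $C^1$ function $\vartheta$ on $(0,\eta)$ such that
$$\vartheta'(|M(z)-v_0|)\,\|\nabla M(z)\|\ge1$$
for all $z$ in the ball with $0<|M(z)-v_0|<\eta$.

It follows that $1/s(v)\le\vartheta'(|v-v_0|)$, which is integrable near $v_0$. By compactness, $1/s$ is integrable on $[\inf M,M(x_0)]$, so $\Lambda(0)<\infty$. If $P$ is coercive, the same argument applies to every bounded interval.

**Smooth risks.** We use Yomdin's quantitative Sard theorem [22]. For a $C^p$ function on a closed ball of $\mathbb R^{d_1}$ and all small $h>0$, the values taken at points with gradient norm at most $t$ can be covered by
$$\mathcal O\big(h^{-d_1/p}+t\,h^{-1-(d_1-1)/p}\big)$$
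intervals of length $h$. The implied constant does not depend on $t$ or $h$.

Let $\ell(t)$ be the Lebesgue measure of $\{v\le M(x_0):s(v)<t\}$. Taking $h=t^{p/(p-1)}$ gives $\ell(t)=\mathcal O(t^{1-\alpha})$ for small $t$, where $\alpha=(d_1-1)/(p-1)$. Also $\ell(t)\le\Delta$ for every $t$. By Fubini's theorem,
$$\Lambda(\varepsilon)=\int_\varepsilon^\infty\frac{\ell(t)}{t^2}\,dt.$$
This is $\mathcal O(\varepsilon^{-\alpha})$ when $d_1\ge2$, and $\mathcal O(\ln(1/\varepsilon))$ when $d_1=1$. For a $C^\infty$ risk, $p$ can be taken arbitrarily large. This proves the bounds in Corollary 2. □
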